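\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vs}{\varsigma}
\newcommand{\lionk}{\textsc{Lion}-$\mathcal{K}$}

\title{Fictitious Play on Signed Networks Converges\\ Exactly Under a Parity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
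\maketitle

\begin{abstract}
A basic goal of multi-agent learning is to identify the games in which simple learning rules reach equilibrium. Fictitious play does so on networks whose edges are all zero-sum games or all coordination games, but networks with both kinds of edges have lacked a comparable theory. In this paper, we determine exactly which such networks guarantee convergence. Call a player ambivalent if she has edges of both kinds. If every walk between ambivalent players has even length, then in almost every game on the network, the empirical frequencies of fictitious play and of all mean-based learners converge to Nash equilibrium. On every other network, fictitious play stays away from equilibrium on an open set of games. The positive result comes from recognizing the learning dynamics as the flow of a \lionk{} optimizer, in which one side of the network acts as the momentum of the other. The resulting Lyapunov function also shows that Boltzmann Q-learning with a small constant step size converges on the new class of networks at every temperature, with a polynomial rate.
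\end{abstract}

\tableofcontents

\section{Introduction}

Learning by best responding to the past is among the oldest ideas in multi-agent learning. It defines fictitious play~\cite{Brown51}, and it describes the long-run behavior of multiplicative weights, follow-the-regularized-leader, and other mean-based algorithms~\cite{HSV09,BMSW18}. Such rules reach Nash equilibrium in two-player zero-sum games~\cite{Robinson51} and in games with identical interests~\cite{MS96}, but not in general~\cite{Shapley64,Jordan93}.

Both positive results extend to networks of pairwise games, provided that all edges are competitive or all are cooperative~\cite{Sela99,EV20}. Their proofs use different Lyapunov functions, the total regret in one case and the potential in the other. A single edge of the opposite kind invalidates either proof. Yet many systems involve both cooperation and competition, and the need for convergence results for fictitious play in such games has been raised explicitly~\cite{CDL22}. For the standard network model with both kinds of edges~\cite{CD11}, the question is the following.

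\begin{quote}
\emph{Which arrangements of zero-sum and coordination edges guarantee that fictitious play reaches Nash equilibrium?}
\end{quote}

We answer this question using an idea from the theory of deep learning optimizers. Chen, Li, and Liu~\cite{CLL25}, building on the \lionk{} framework~\cite{CLLL24}, analyze \textsc{Muon} by adding a Fenchel--Young gap to the loss. The sum decreases along the flow even when the loss is nonconvex and the momentum lags far behind the gradient. A player who faces both allies and adversaries is in the same situation. Her effective loss is a difference of convex functions, and she sees its gradient only through the lagging averages of her neighbors. Our contributions are as follows; Section~\ref{sec:results} gives an overview.

\paragraph{Fictitious play as a \lionk{} flow.} On a bipartite network whose ambivalent players all lie on one side, we identify continuous-time fictitious play with a \lionk{} flow. This gives one Lyapunov function for all such mixtures of cooperation and competition (Proposition~\ref{prop:lyapunov}).

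\paragraph{Convergence under the parity condition.} We prove that all approximate forms of fictitious play converge in almost every game on these networks (Theorem~\ref{thm:fp}). For Boltzmann Q-learning, we prove convergence in every such game, with an explicit rate (Theorem~\ref{thm:logit}).

\paragraph{Robust failure on all other networks.} On every network that violates the parity condition, we construct an open set of games in which fictitious play fails for every tie-breaking rule (Theorem~\ref{thm:fail}). The classification is therefore complete.

\section{Related work}

\paragraph{Fictitious play.} Besides zero-sum and identical-interest games, convergence is known for nondegenerate $2\times n$ games~\cite{Berger05}. Some nondegeneracy is needed already for $2\times2$ games~\cite{MSela96}. The regret was used as a Lyapunov function for zero-sum games in~\cite{Hofbauer95,Harris98}. The passage from continuous to discrete time, including vanishing errors, was developed in~\cite{BHS05,LC06}, and our Lemmas~\ref{lem:limit} and~\ref{lem:lasalle} are versions of those tools. The convergence results of~\cite{CDL22} concern two-player games that are strategically equivalent to a zero-sum or identical-interest game, or that have a dominant strategy.

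\paragraph{Networks of games.} The closest results are those of Sela~\cite{Sela99} for stars and of Ewerhart and Valkanova~\cite{EV20} for general networks. They treat zero-sum networks, networks of potential games, and networks of $2\times2$ games, in some cases under conditions on the weights or the graph. Cai and Daskalakis~\cite{CD11} showed that equilibrium computation is PPAD-hard when zero-sum and coordination edges are mixed freely. With two teams, one of which has no internal edges, it is CLS-complete, and approximate equilibria can be computed by a centralized algorithm~\cite{HMN24}. Replicator and related dynamics have been studied on particular mixed topologies~\cite{NMP18,NBP20}. We know of no earlier classification of signed networks by the convergence of fictitious play.

\paragraph{Smooth dynamics.} Logit and Q-learning dynamics converge in zero-sum and potential games~\cite{HS02} and in weighted zero-sum networks~\cite{LPS21}. For general games, convergence is known when the temperature is large enough~\cite{HBP23}. Theorem~\ref{thm:logit} has no restriction on the temperature.

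\paragraph{Lyapunov functions with a Fenchel--Young term.} We take our function from~\cite{CLLL24,CLL25}. Related functions appear in the study of excitatory--inhibitory neural networks~\cite{SRLH98} and of single-timescale stochastic approximation~\cite{GRW20}. The function itself is thus not new. What we add is the reduction of games to it, the analysis of the trajectories on which it is constant, and the matching negative result.

\section{Main results}\label{sec:results}

A \emph{signed network} $\Gamma=(V,E,\sigma)$ is a finite connected simple graph with at least one edge, together with a sign $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ on each edge. A \emph{game on $\Gamma$} consists of finite action sets $S_i$ and matrices $A_{ij}\in\R^{S_i\times S_j}$, for adjacent $i$ and $j$, such that
\[
A_{ji}=\sigma_{ij}A_{ij}^\top .
\]
Positive edges are coordination games and negative edges are zero-sum games. For fixed action sets, the games on $\Gamma$ form a Euclidean space, to which ``open'' and ``almost every'' refer.

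Let $\Delta_i$ be the simplex over $S_i$, and let $\Delta:=\prod_i\Delta_i$. At a profile $z\in\Delta$, player $i$ receives $\ip{z_i}{m_i(z)}$, where $m_i(z):=\sum_{j\sim i}A_{ij}z_j$. The error of a response $s\in\Delta$ to $z$, and the \emph{Nash gap} of $z$, are
\[
\err(s,z):=\sum_{i\in V}\big(\max m_i(z)-\ip{s_i}{m_i(z)}\big),\qquad \cG(z):=\err(z,z).
\]
The set of Nash equilibria is $\cN:=\{z\in\Delta\mid\cG(z)=0\}$.

\begin{definition}[Fictitious play]\label{def:fp}
Let $s^1,s^2,\ldots\in\Delta$ and $z^n:=\frac1n\sum_{r\le n}s^r$. The sequence is a \emph{fictitious play} if every $s^n$ is pure and $\err(s^{n+1},z^n)=0$ for all $n\ge1$. It is an \emph{approximate fictitious play} if $\frac1N\sum_{n\le N}\err(s^{n+1},z^n)\to0$.
\end{definition}

Since $m_i$ is linear, $m_i(z^n)$ is the average of the payoff vectors that player $i$ has faced. Follow-the-regularized-leader with a bounded regularizer and learning rates satisfying $n\eta_n\to\infty$ therefore has error $O(1/(n\eta_n))$, and it generates an approximate fictitious play. So do randomized learners whose conditional expected error tends to zero, almost surely, by the strong law for bounded martingale differences. We call these learners \emph{mean-based}, as an infinite-horizon version of the notion in~\cite{BMSW18}. Different players may use different algorithms.

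\begin{definition}[Parity condition]
A vertex is \emph{ambivalent} if it is incident to edges of both signs. The network satisfies the \emph{parity condition} if every walk whose two ends are ambivalent has even length. The ends may coincide.
\end{definition}

\begin{theorem}[Informal, see Theorems~\ref{thm:fp} and~\ref{thm:fail}]
If $\Gamma$ satisfies the parity condition, then in almost every game on $\Gamma$, every approximate fictitious play approaches $\cN$. Otherwise, there are an open set of games on $\Gamma$ and a first round from which every fictitious play has $\liminf_n\cG(z^n)>0$.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:logit}]
Suppose that $\Gamma$ has edges of both signs and satisfies the parity condition. In every game on $\Gamma$ and at every temperature, Boltzmann Q-learning with a small constant step size approaches the set of logit equilibria. With suitable parameters, it reaches Nash gap $\epsilon$ in a number of rounds polynomial in $|V|$, $1/\epsilon$, and the logarithm of the number of actions.
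\end{theorem}

For example, every star satisfies the parity condition, whatever its signs. A tree satisfies it exactly when its ambivalent vertices are at even distances from one another. Thus learning succeeds on the path with signs $(-,+,+,-)$, while it can fail on both $(-,+,-)$ and $(-,+,+,+,-)$. It can also fail on the triangle $(+,-,-)$, where a team of two faces a single adversary.

\section{Preliminaries}

\paragraph{General notation.} We write $\max m$ for the largest entry of a vector $m$. We let $\cG_i(z):=\max m_i(z)-\ip{z_i}{m_i(z)}$ and $\cG_U:=\sum_{i\in U}\cG_i$ for $U\subseteq V$. The convex conjugate of $\cK$ is $\cK^*$.

\paragraph{Structure of signed networks.} The following lemma divides our analysis into cases.

\begin{lemma}\label{lem:structure}
If $\Gamma$ satisfies the parity condition, then either all edges have the same sign, or $\Gamma$ is bipartite with all ambivalent vertices on one side. If it does not, then there are a sign $\vs$, an odd $k\ge3$, and a walk $i_0,\ldots,i_k$ whose first and last edges have sign $-\vs$ and whose other edges have sign $\vs$.
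\end{lemma}

\begin{proof}
Suppose that the condition holds and both signs occur. By connectivity, some vertex $i$ is ambivalent. An odd cycle would give an odd closed walk through $i$, so $\Gamma$ is bipartite. Every ambivalent vertex is at even distance from $i$.

If the condition fails, take a shortest odd walk with ambivalent ends. It has no ambivalent interior vertex, since splitting it there would give a shorter odd walk of the same kind. All its edges therefore have the same sign $\vs$. Extend it at both ends by an edge of sign $-\vs$.
\end{proof}

\subsection{Assumptions}

The main case of the positive result is the following.

\begin{assumption}\label{as:sides}
$\Gamma$ is bipartite with sides $L$ and $R$, and for each $j\in R$, all edges at $j$ have a common sign $\sigma_j$.
\end{assumption}

Under this assumption, we write $z=(x,y)$ for the profiles of $L$ and $R$. We let $A$ be the block matrix $(A_{ij})_{i\in L,j\in R}$, with zero blocks for non-edges, and $A_j$ its $j$th block column. The payoff vectors of $L$ then form the vector $Ay$, and that of $j\in R$ is $m_j(x)=\sigma_jA_j^\top x$.

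A \emph{pattern} on a side $U\in\{L,R\}$ is a family $I=(I_i)_{i\in U}$ of nonempty sets $I_i\subseteq S_i$. Its dimension is $\dim I:=\sum_{i\in U}(|I_i|-1)$. The support of a profile of $U$ is a pattern. A profile of the opposite side \emph{equalizes} $I$ if it makes $m_i$ constant on $I_i$ for each $i\in U$. This is a homogeneous linear condition on that profile.

\begin{assumption}[General position]\label{as:generic}
Whenever a profile $w$ of either side equalizes a pattern $I$ on the other side, $\dim I\le\dim\supp w$.
\end{assumption}

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{as:sides} and for any action sets, Assumption~\ref{as:generic} holds on an open set of games of full measure.
\end{lemma}

The proofs of Lemmas~\ref{lem:generic}--\ref{lem:lasalle} are in Appendix~\ref{app:proofs}.

\section{Background on best-response dynamics}\label{sec:background}

\subsection{The continuous-time limit}

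A \emph{solution} on an interval is a Lipschitz curve $z(t)\in\Delta$ such that, for some measurable $s(t)\in\Delta$,
\begin{equation}\label{eq:br}
\dot z=s-z\quad\text{and}\quad\err(s,z)=0\qquad\text{for almost every }t.
\end{equation}
The next lemma holds for arbitrary affine payoff maps $m_i$.

\begin{lemma}\label{lem:limit}
Let $z_\ell$ be uniformly Lipschitz curves in $\Delta$, and let $s_\ell$ be measurable curves in $\Delta$. Suppose that on each compact subinterval $Q$ of a given interval, they are defined for large $\ell$ and satisfy
\[
\int_Q\big(\norm{\dot z_\ell-s_\ell+z_\ell}+\err(s_\ell,z_\ell)\big)\,dt\to0 .
\]
Then a subsequence of $z_\ell$ converges locally uniformly to a solution on that interval.
\end{lemma}

We apply this to recursions of the form
\begin{equation}\label{eq:recursion}
z^{n+1}=z^n+\gamma_n(s^{n+1}-z^n),\qquad s^{n+1}\in\Delta,\quad\gamma_n\in(0,1],\quad\textstyle\sum_n\gamma_n=\infty.
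\end{equation}
Their \emph{interpolation} moves linearly from $z^n$ to $z^{n+1}$ in time $\gamma_n$, with $s=s^{n+1}$. During this step, the integrand in Lemma~\ref{lem:limit} is at most $\err(s^{n+1},z^n)+O(\gamma_n)$. In particular, exact responses with steps tending to zero show that a solution on $[0,\infty)$ starts from every point.

\subsection{Lyapunov functions}

\begin{lemma}\label{lem:chain}
Along a solution, for almost every $t$ and every $i$,
\[
\frac{d}{dt}\max m_i=\ip{s_i}{\dot m_i}\qquad\text{and}\qquad\frac{d}{dt}\cG_i=-\cG_i+\ip{\dot z_i}{\dot m_i}.
\]
\end{lemma}

\begin{lemma}[Invariance principle]\label{lem:lasalle}
Let $\cH:\Delta\to\R$ be continuous, and suppose that
\begin{enumerate}
\item[(i)] $\cH$ is nonincreasing along solutions;
\item[(ii)] every solution on $\R$ along which $\cH$ is constant lies in $\cN$;
\item[(iii)] $\cH(\cN)$ is finite.
\end{enumerate}
Then for every approximate fictitious play, all limit points of $z^n$ lie in $\cN$.
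\end{lemma}

\section{Fictitious play meets \texorpdfstring{\lionk{}}{Lion-K}}\label{sec:meets}

With unit weight decay and no Nesterov term, the \lionk{} flow for a loss $\cF$ and a convex function $\cK$ is
\begin{equation}\label{eq:lionk}
\dot m=-\nabla\cF(x)-m,\qquad\dot x=\nabla\cK(m)-x.
\end{equation}
When all the functions involved are differentiable, it decreases
\begin{equation}\label{eq:lionH}
\cF(x)+\cK^*(x)+\big(\cK^*(x)+\cK(m)-\ip{m}{x}\big),
\end{equation}
whether or not $\cF$ is convex~\cite{CLLL24,CLL25}. For \textsc{Muon}, $\cK$ is the support function of the spectral norm ball.

Under Assumption~\ref{as:sides}, we instead take $\cK$ to be the support function of $\prod_{i\in L}\Delta_i$. Its subgradients are the best responses of $L$. We also set
\[
m:=Ay,\qquad\cF(x):=-\sum_{j\in R}\sigma_j\max\big(\sigma_jA_j^\top x\big).
\]
Allies contribute concave terms to $\cF$, and adversaries contribute convex terms. Wherever the best response $s_R$ of $R$ is unique, the two factors $\sigma_j$ cancel and $\nabla\cF(x)=-As_R$. Hence \eqref{eq:br} takes the form \eqref{eq:lionk}. The conjugate $\cK^*$ vanishes on $\prod_{i\in L}\Delta_i$, so \eqref{eq:lionH} becomes
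\begin{equation}\label{eq:H}
\cH(x,y):=\cF(x)+\cG_L(x,y).
\end{equation}
Neither $\cF$ nor $\cK$ is differentiable here, so we verify the decrease directly.

\begin{proposition}\label{prop:lyapunov}
Under Assumption~\ref{as:sides}, every solution satisfies $\frac{d}{dt}\cH=-2\cG_L$ for almost every $t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:Fdot}
\frac{d}{dt}\cF(x)=-\sum_{j\in R}\sigma_j\ip{s_j}{\sigma_jA_j^\top\dot x}=-\ip{\dot x}{As_R}.
\end{equation}
Since $s_R=y+\dot y$ and $\ip{\dot x}{Ay}=\ip{s_L-x}{Ay}=\cG_L$, this equals $-\cG_L-\ip{\dot x}{A\dot y}$. Lemma~\ref{lem:chain} also gives $\frac{d}{dt}\cG_L=-\cG_L+\ip{\dot x}{A\dot y}$. Adding the two identities proves the claim.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

Proposition~\ref{prop:lyapunov} controls only the regret of $L$. The players in $L$ might remain indifferent and keep moving, so that $R$ never catches up. We proceed in three steps.
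\begin{itemize}
\item Section~\ref{ssec:rigid} excludes this behavior for games in general position.
\item Section~\ref{ssec:fp} deduces the convergence of approximate fictitious play.
\item Section~\ref{ssec:logit} treats logit responses, for which no genericity is needed.
\end{itemize}

\subsection{Solutions with no dissipation}\label{ssec:rigid}

\begin{proposition}\label{prop:rigid}
Under Assumptions~\ref{as:sides} and~\ref{as:generic}, the set $\cN$ is finite, and every solution on $\R$ with $\cG_L\equiv0$ lies in $\cN$.
\end{proposition}

\begin{proof}
Call a profile $w$ of one side \emph{tight} if it equalizes a pattern of dimension $\dim\supp w$. There are finitely many tight profiles. Indeed, suppose that two distinct profiles have the same support $I$ and equalize the same pattern $I'$ with $\dim I'=\dim I$. The line through them contains a profile with strictly smaller support. That profile still equalizes $I'$, contrary to Assumption~\ref{as:generic}.

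If $x$ equalizes $\supp y$ and $y$ equalizes $\supp x$, then Assumption~\ref{as:generic} gives $\dim\supp x=\dim\supp y$, so both are tight. This applies to every equilibrium, and hence $\cN$ is finite.

Now let $(x,y)$ be a solution on $\R$ with $\cG_L\equiv0$. Fix a time $t$ at which \eqref{eq:br} holds, and let $I:=\supp x(t)$. For $t'$ near $t$, the support of $x(t')$ contains $I$. As $x(t')$ is a best response to $y(t')$, the profile $y(t')$ equalizes $I$. Differentiating these linear equations shows that $s_R(t)=y(t)+\dot y(t)$ equalizes $I$. In the other direction, $x(t)$ equalizes $\supp s_R(t)$, because $s_R(t)$ is a best response to $x(t)$. By the previous paragraph, $x(t)$ is tight.

The continuous curve $x$ thus lies in a finite set for almost every $t$, so it equals a constant $x^\star$. Since $y$ is bounded on $\R$,
\[
y(t)=\int_{-\infty}^te^{t'-t}s_R(t')\,dt'.
\]
This is an average of best responses to $x^\star$, so $\cG_R\equiv0$ as well.
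\end{proof}

\subsection{Convergence of fictitious play}\label{ssec:fp}

\begin{theorem}\label{thm:fp}
Let $\Gamma$ satisfy the parity condition, and fix any action sets. On an open set of games of full measure, every approximate fictitious play satisfies $\operatorname{dist}(z^n,\cN)\to0$. If $\Gamma$ has edges of both signs, this holds in every game in general position, and $z^n$ converges to a single equilibrium.
\end{theorem}

\begin{proof}
Suppose that both signs occur. Lemma~\ref{lem:structure} gives Assumption~\ref{as:sides}, and by Lemma~\ref{lem:generic} it suffices to consider games in general position. Propositions~\ref{prop:lyapunov} and~\ref{prop:rigid} show that \eqref{eq:H} satisfies the hypotheses of Lemma~\ref{lem:lasalle}. Since $\cN$ is finite and $z^{n+1}-z^n\to0$, the sequence converges.

The single-sign cases are known and hold for all games; we include the short arguments. If all edges are negative, then $\sum_i\ip{\dot z_i}{\dot m_i}=0$. Hence $\frac{d}{dt}\cG=-\cG$, and Lemma~\ref{lem:lasalle} applies to $\cG$. If all edges are positive, then $\Phi(z):=\sum_{\{i,j\}\in E}\ip{z_i}{A_{ij}z_j}$ satisfies $\frac{d}{dt}\Phi=\cG$. On a segment joining two equilibria with the same support, $\Phi$ is quadratic with zero derivative at both ends, so it is constant. Thus $\Phi(\cN)$ is finite, and Lemma~\ref{lem:lasalle} applies to $-\Phi$.
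\end{proof}

\begin{remark}
Genericity cannot be dropped, for a reason like that in~\cite{MSela96}. Give three players actions $a_0,a_1,a_2\in\{\pm1\}$ and payoffs $a_0(a_1+a_2)$, $a_0a_1$, and $-a_0a_2$. This is a game on a star. Players $1$ and $2$ can always best respond with opposite actions, which leaves player $0$ indifferent forever. Let her play $-1$ for $n$ rounds, with $n$ much larger than the length of the history, and then $+1$ for $2n$ rounds. The mean actions are then $(\frac13,-\frac13,\frac13)+o(1)$, and the Nash gap is $\frac89+o(1)$. She can repeat this indefinitely.
\end{remark}

\begin{remark}
Propositions~\ref{prop:lyapunov} and~\ref{prop:rigid} use the signs only through \eqref{eq:Fdot}. In any $2\times n$ game in general position, $x$ ranges over an interval and $s_R$ is unique outside a finite set. Integrating $-As_R$ along the interval gives a function $\cF$ that satisfies \eqref{eq:Fdot}, because $\dot x=0$ almost everywhere on the preimage of a finite set. So, for games in general position, \eqref{eq:H} also gives a common proof of the two-player theorems of~\cite{Robinson51,MS96,Berger05}.
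\end{remark}

\subsection{Convergence rate of Boltzmann Q-learning}\label{ssec:logit}

Exact fictitious play can be exponentially slow even on one coordination edge~\cite{PPSC23}. For a rate, we therefore fix a temperature $\tau>0$ and a step size $\eta$, and consider
\begin{equation}\label{eq:logit}
s_i^{n+1}=\operatorname{softmax}\big(m_i(z^n)/\tau\big),\qquad z^{n+1}=z^n+\eta(s^{n+1}-z^n),\qquad z^0\in\Delta .
\end{equation}
The vectors $Q_i^n:=m_i(z^n)$ satisfy $Q_i^{n+1}=(1-\eta)Q_i^n+\eta\, m_i(s^{n+1})$. This is Boltzmann Q-learning in which each player observes her own payoff vector.

Let $h_i(z_i):=\tau\sum_az_{ia}\log z_{ia}$ on $\Delta_i$. Its conjugate is $\cK_i(m)=\tau\log\sum_ae^{m_a/\tau}$. Define
\[
G_i(z):=h_i(z_i)+\cK_i(m_i(z))-\ip{z_i}{m_i(z)}=\tau\operatorname{KL}\big(z_i\,\|\,\operatorname{softmax}(m_i(z)/\tau)\big).
\]
We write $G_U$ and $h_U$ for sums over $U$, and $G:=G_V$. The zeros of $G$ are the \emph{logit equilibria}. If every player has at most $S\ge2$ actions, then
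\begin{equation}\label{eq:gaps}
\cG\le G+\tau|V|\log S.
\end{equation}

\begin{theorem}\label{thm:logit}
Under Assumption~\ref{as:sides}, let all matrix entries lie in $[-1,1]$, let $D$ be the maximum degree, and let $\kappa:=\max(1,D/\tau)$. If $0<\eta\le1/(24\kappa^4)$, then \eqref{eq:logit} satisfies
\[
\sum_{n=0}^\infty G(z^n)\le\frac{24\kappa^2}{\eta}\big(3|E|+\tau|V|\log S\big).
\]
In particular, both $z^n$ and $s^n$ approach the set of logit equilibria. For $\epsilon\in(0,1]$, the choices $\tau=\epsilon/(2|V|\log S)$ and $\eta=1/(24\kappa^4)$ give $\cG(z^n)\le\epsilon$ for some $n=O\big(|E|(D|V|\log S)^6\epsilon^{-7}\big)$.
\end{theorem}

\begin{proof}
Consider one step from $(x,y)$, and mark the values after it by $+$. Let $p:=s_L-x$, $q:=s_R-y$, and $m:=Ay$. Let $B$ have block columns $\sigma_jA_j$, so that the payoff vectors of $R$ form $B^\top x$. We use the norm $\norm{p}^2:=\sum_i\norm{p_i}_1^2$ on each side.

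By Cauchy--Schwarz over the edges, the bilinear forms $A$ and $B$ have norm at most $D$. Pinsker's inequality gives $\norm{p}^2\le2G_L/\tau$ and $\norm{q}^2\le2G_R/\tau$. Hence
\begin{equation}\label{eq:cross}
|\ip{p}{Aq}|,\ |\ip{p}{Bq}|\le2\kappa\sqrt{G_LG_R}.
\end{equation}
For an increment $v$, the first-order Taylor remainder of $\cK_i$ lies in $[0,\norm{v}_\infty^2/(2\tau)]$. In our step, these remainders therefore sum to at most $\eta^2D^2\norm{q}^2/(2\tau)\le\eta^2\kappa^2G_R$ over $L$, and to at most $\eta^2\kappa^2G_L$ over $R$.

Since $\cK_i(m_i)=\ip{s_i}{m_i}-h_i(s_i)$, convexity gives
\begin{equation}\label{eq:entropy}
h_L^+-h_L\le\eta\big(h_L(s_L)-h_L(x)\big)=\eta\big(\ip{p}{m}-G_L\big).
\end{equation}
The term $\ip{x}{m}$ changes by $\eta\ip{p}{m}+\eta\ip{x}{Aq}+\eta^2\ip{p}{Aq}$, and $\nabla\cK_i(m_i)=s_i$. This yields the first inequality below, and the second follows in the same way:
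\begin{align}
G_L^+-G_L&\le-\eta G_L+\eta(1-\eta)\ip{p}{Aq}+\eta^2\kappa^2G_R,\label{eq:GL}\\
G_R^+-G_R&\le-\eta G_R+\eta(1-\eta)\ip{p}{Bq}+\eta^2\kappa^2G_L.\label{eq:GR}
\end{align}
The smoothed loss $\cF_\tau(x):=-\sum_{j\in R}\sigma_j\cK_j(\sigma_jA_j^\top x)$ has gradient $-As_R=-m-Aq$. By \eqref{eq:entropy},
\begin{equation}\label{eq:Ftau}
(\cF_\tau+h_L)^+-(\cF_\tau+h_L)\le-\eta G_L-\eta\ip{p}{Aq}+\eta^2\kappa^2G_L.
\end{equation}
Let $\cH_\tau:=\cF_\tau+h_L+G_L$, which is again the function \eqref{eq:lionH}. The cross terms of order $\eta$ cancel when we add \eqref{eq:GL} and \eqref{eq:Ftau}. With \eqref{eq:cross}, we get
\[
\cH_\tau^+-\cH_\tau\le-2\eta G_L+2\eta^2\kappa^2G.
\]
Using $2\kappa\sqrt{G_LG_R}\le\frac12G_R+2\kappa^2G_L$ in \eqref{eq:GR} gives $G_R^+-G_R\le-\frac\eta2G_R+3\eta\kappa^2G_L$. Therefore $\cV:=\cH_\tau+G_R/(3\kappa^2)$ satisfies
\[
\cV^+-\cV\le-\eta G_L-\frac{\eta}{6\kappa^2}G_R+2\eta^2\kappa^2G\le-\frac{\eta}{12\kappa^2}G.
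\]
The values of $\cF_\tau+h_L$ lie in an interval of length $2|E|+\tau|V|\log S$, and $0\le G\le4|E|+\tau|V|\log S$. So $\cV$ can decrease by at most $6|E|+2\tau|V|\log S$ in total, which proves the bound.

It follows that $G(z^n)\to0$, and $s^{n+1}-z^n\to0$ by Pinsker's inequality. With the stated parameters, $\min_{n<N}G(z^n)=O(\kappa^6|E|/N)$, and \eqref{eq:gaps} gives the last claim.
\end{proof}

\section{Nonconvergence analysis}\label{sec:fail}

In this section, $\Gamma$ violates the parity condition. We fix the walk $i_0,\ldots,i_k$ and the sign $\vs$ from Lemma~\ref{lem:structure}. For $|p-q|=1$, we write $\sigma_{pq}$ for the sign of the edge between $i_p$ and $i_q$.

We build a ring of binary switches with one inversion, as in Jordan's example~\cite{Jordan93}. The obstacle is that a signed edge acts equally strongly in both directions. For a switch to follow its predecessor rather than its successor, the weights must decrease along the chain, which cannot continue around a ring. We use the odd walk to restore the weights, by making the backward influences cancel among synchronized copies of a switch. A static cancellation between the two kinds of edges also underlies the hardness result of~\cite{CD11}. Here the cancellation must hold during the motion, and a long delay is needed to erase synchronization errors between laps.

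\subsection{A ring of switches}

Define $C\in\R^{\{0,\ldots,k\}\times\{0,\ldots,k\}}$ as follows. The only nonzero entries in odd columns are
\[
C_{0,1}=C_{2,1}=k-1,\qquad C_{q+1,q}=-C_{q-1,q}=k-q\quad(q=3,5,\ldots,k-2).
\]
The even columns are given by $C_{pq}:=C_{k-p,k-q}$, which is well defined because $k$ is odd. The signs along the walk are symmetric under this reflection. Direct inspection shows that
\begin{equation}\label{eq:C}
\sum_p\sigma_{pq}C_{pq}=0\ \text{ for all }q,\qquad
\rho_p:=\sum_qC_{pq}=\begin{cases}k-1&\text{if }p\in\{0,k\},\\2&\text{otherwise}.\end{cases}
\end{equation}
Moreover, column $k$ is zero, and the only nonzero entry in row $1$ is $C_{1,2}=2$.

Each switch is \emph{hosted} by a vertex of $\Gamma$. The switches are the following.
\begin{itemize}
\item A source $b$, hosted by $i_1$.
\item A delay $d$, hosted by a vertex joined to $i_1$ by a positive edge. One exists because $i_1$ is ambivalent.
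\item For each of the $M:=(k-1)/2$ odd numbers $q\le k-2$, a line $c_{q,0}:=b,\ c_{q,1},\ldots,c_{q,k-1}=:u_q$. It is hosted along a walk of length $k-1$ from $i_1$ to $i_q$ that uses only edges of sign $\vs$. To obtain this walk, pad $i_1,\ldots,i_q$ by first going back and forth between $i_1$ and $i_2$.
\item A switch $v_p$ hosted by $i_p$ for each even $p$, and a switch $w_q$ hosted by $i_q$ for each odd $q\le k$. We call $o:=w_1$ the output.
\end{itemize}
For a parameter $\delta\in[0,1]$, define the couplings
\begin{gather*}
J(d,o)=-\tfrac12,\qquad J(b,d)=\tfrac{1-\delta}2,\qquad J(c_{q,j},c_{q,j-1})=\frac{2^{-j-1}}{M}\quad(1\le j\le k-1),\\
J(v_p,u_q)=C_{pq},\qquad J(w_q,v_p)=C_{qp}\qquad(|p-q|=1).
\end{gather*}
Each listed pair $(a,a')$ has adjacent hosts. We let $J(a',a)$ be $J(a,a')$ times the sign of the edge between them. All other couplings are zero.

For now, we treat each switch $a$ as a player with actions $\pm1$, mean action $x_a\in[-1,1]$, and payoff $x_af_a$, where $f_a:=\sum_{a'}J(a,a')x_{a'}$ is its \emph{field}. Then $\err(s,x)=\sum_a(|f_a|-s_af_a)$. In a solution, $\dot x_a=s_a-x_a$, with $s_a=\operatorname{sign}f_a$ whenever $f_a\ne0$. Note that
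\begin{equation}\label{eq:fd}
f_d=\tfrac12\big((1-\delta)x_b-x_o\big).
\end{equation}

\subsection{One lap of the ring}

A \emph{forced solution} is a solution of the system in which $d$ responds to the constant field $1$, so that $s_d=1$. We continue to write $f_d$ for \eqref{eq:fd}. Let $x^\circ$ be the state with $x_d=-\frac34$ and all other coordinates equal to $-1$. Let $\phi(t):=-1$ for $t\le0$ and $\phi(t):=1-2e^{-t}$ for $t\ge0$.

\begin{lemma}\label{lem:lap}
For $\delta=0$, there is a unique forced solution $x^\star$ from $x^\circ$. There are times $t_a>0$ for $a\ne d$, with $t_b<t_o$, such that $x_a^\star(t)=\phi(t-t_a)$ and $f_a(x^\star(t))$ has the sign of $t-t_a$.
\end{lemma}

\begin{proof}
For $0\le j\le k-1$, let layer $j$ consist of the switches $c_{q,j}$. Let layer $k$ consist of the $v_p$, and layer $k+1$ of the $w_q$ with $q\ne1$. Set $\xi_{-1}(t):=1-\frac74e^{-t}$ and $\xi_j(t):=\phi(t-t_j)$, where $0<t_0<\cdots<t_{k+1}$ are defined by
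\[
\xi_{j-1}(t_j)=\vs/2\quad(0\le j\le k-2),\qquad\xi_{j-1}(t_j)=0\quad(k-1\le j\le k+1).
\]
In particular, $t_{k+1}=t_k+\log2=t_{k-1}+\log4$.

The function $g:=2\xi_k-\frac12\xi_{-1}$ is negative on $[0,t_k]$. Afterwards it has the form $\frac32-\alpha e^{-t}$ with $\alpha>0$, so it changes sign exactly once, at a time $t_o$. Since $g(t_{k+1})=-\frac12\xi_{-1}(t_{k+1})<0$, we have $t_o>t_{k+1}$. Let $\xi_o(t):=\phi(t-t_o)$. The difference $\xi_{k+1}-\xi_o$ is largest at $t_o$, so
\begin{equation}\label{eq:lag}
0\le\xi_{k+1}-\xi_o\le2\big(1-e^{t_{k+1}-t_o}\big)=2\xi_k(t_o)=\tfrac12\xi_{-1}(t_o)<\tfrac12 .
\end{equation}
Define $x^\star$ to be $\xi_{-1}$ at $d$, $\xi_j$ on layer $j$, and $\xi_o$ at $o$. We compute its fields using \eqref{eq:C}.
\begin{itemize}
\item On layer $j\le k-2$, the field is a positive multiple of $\psi:=\xi_{j-1}+\frac\vs2\xi_{j+1}$. Up to time $t_j$, we have $\psi=\xi_{j-1}-\frac\vs2$, which is negative before $t_j$ and zero at $t_j$. Afterwards $\dot\psi\ge-\psi+\frac12$, so $\psi>0$.
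\item At $u_q$, the contributions of the $v_p$ cancel. The field is a positive multiple of $\xi_{k-2}$.
\item At $v_p$ with $p\ne2$, the contributions of the $w_q$ cancel. The field is $\rho_p\xi_{k-1}$.
\item At $v_2$, the field is $2\xi_{k-1}+2\vs(\xi_o-\xi_{k+1})$. The second term vanishes up to time $t_{k+1}$. After that time $\xi_{k-1}\ge\frac12$, so the field is positive by \eqref{eq:lag}.
\item At $w_q$ with $q\ne1$, the field is $\rho_q\xi_k$. At $o$, it is $g$.
\end{itemize}
Every field has the claimed sign, so $x^\star$ is a forced solution.

For uniqueness, note that coupled switches other than $d$ have distinct switching times. Suppose that a forced solution agrees with $x^\star$ on $[0,t]$. The switch $d$, and every switch whose field is nonzero at $t$, continues to agree with $x^\star$ for a short time. Any remaining switch is coupled only to those. Its field therefore equals its field along $x^\star$, which is positive just after $t$, so it also continues to agree. Hence the solutions never separate.
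\end{proof}

\subsection{Persistent oscillation}

\begin{proposition}\label{prop:return}
There are $\delta>0$, times $0<T_1<T$, and a relatively open set $O\ni x^\circ$ of states, disjoint from $-O$, with the following property. Every solution starting in $\overline O$ lies in $-O$ at some time in $[T_1,T]$.
\end{proposition}

\begin{proof}
We first choose the constants. If $\delta=0$, $x_d\in[\frac58,1]$, and all other coordinates equal $1$, then every $f_a$ with $a\ne d$ is positive, by \eqref{eq:C}. So there is $\beta\in(0,\frac18)$ such that, for all $\delta\le\beta$, these fields are positive on
\[
W:=\{x\mid x_d\ge\tfrac58\text{ and }x_a\ge1-\beta\text{ for all }a\ne d\}.
\]
Choose $T_1>t_o$ such that all coordinates of $x^\star(T_1)$ exceed $1-\beta$. Fix $t'\in(t_b,t_o)$, and let $\mu:=\frac14\min_{[t',T_1]}(x_b^\star-x_o^\star)>0$.

A forced solution with parameter $\delta$ has response error $O(\delta)$ in the forced system with parameter $0$. By Lemmas~\ref{lem:limit} and~\ref{lem:lap}, forced solutions converge to $x^\star$ uniformly on $[0,T_1]$ as $\delta\to0$ and $x(0)\to x^\circ$. Hence there is $r\in(0,\beta]$ such that, whenever $\delta\le r$ and $\norm{x(0)-x^\circ}_\infty\le r$, every forced solution satisfies
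\begin{equation}\label{eq:forced}
f_o<0\text{ on }[0,t'],\qquad f_d\ge\mu\text{ on }[t',T_1],\qquad x(T_1)\in W.
\end{equation}
Now fix $\delta\in(0,r]$ with $\delta/\mu<r$, and let
\[
O:=\{x\mid\norm{x-x^\circ}_\infty<r,\ f_d(x)>\delta/32\}.
\]
This set contains $x^\circ$, since $f_d(x^\circ)=\delta/2$, and it is disjoint from $-O$.

Consider a solution starting in $\overline O$. Up to the first zero of $f_d$, it is the beginning of a forced solution, so \eqref{eq:forced} applies. This zero cannot lie in $[0,t']$, since there $s_o=-1$ and \eqref{eq:fd} gives $\dot f_d\ge-f_d+\delta/2$. By \eqref{eq:forced}, it cannot lie in $[t',T_1]$ either. Thus $x(T_1)\in W$ and $\mu\le f_d(T_1)\le1$.

From then on, as long as the solution is in $W$, every switch other than $d$ plays $+1$, and $\dot f_d=-f_d-\delta/2$. The solution can leave $W$ only through $x_d=\frac58$. The field $f_d$ stays positive until the time $T_2$ given by
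\[
e^{T_2-T_1}=1+2f_d(T_1)/\delta\in[2\mu/\delta,\ 1+2/\delta].
\]
All switches play $+1$ on $[T_1,T_2]$, so every coordinate of $x(T_2)$ is at least $1-\delta/\mu>1-r$. After $T_2$, the field $f_d$ is negative and $d$ plays $-1$. At $T_3:=T_2+\log\frac87$, we have
\[
f_d=-\frac{\delta}{16},\qquad x_d=-1+\tfrac78\big(1+x_d(T_2)\big)\in\big(\tfrac34-r,\tfrac34\big].
\]
Since $r<\frac18$, the solution has stayed in $W$, and its other coordinates still exceed $1-r$. Hence $x(T_3)\in-O$, and we may take $T:=T_1+\log(1+2/\delta)+1$.
\end{proof}

We next pass to discrete time and to the network $\Gamma$.

\begin{proposition}\label{prop:robust}
There are a game on $\Gamma$, a profile $z^\circ$, and $\epsilon_0\in(0,1)$ with the following property. Every recursion \eqref{eq:recursion} that starts at $z^\circ$, and has $\gamma_n\le\epsilon_0$ and $\err(s^{n+1},z^n)\le\epsilon_0$ for all $n$, satisfies $\cG(z^n)\ge\epsilon_0$ for all $n$.
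\end{proposition}

\begin{proof}
We first work with the switches. Their dynamics are invariant under $x\mapsto-x$. By Proposition~\ref{prop:return}, every solution from $\overline O$ visits both $O$ and $-O$ at arbitrarily late times. Such a solution never meets an equilibrium, since stopping it there would give another solution from $\overline O$ that is eventually constant.

We claim that for small $\epsilon_0$, every recursion from $O$ with steps and errors at most $\epsilon_0$ enters $-O$, and has gap at least $\epsilon_0$ until then. Otherwise, take counterexamples with $\epsilon_0\to0$. By Lemma~\ref{lem:limit}, a subsequence of their interpolations converges uniformly on $[0,T+1]$ to a solution from $\overline O$. This solution enters the open set $-O$ by time $T$, and its gap has a positive minimum on $[0,T+1]$. This is a contradiction. Applying the claim alternately to $O$ and $-O$ bounds the gap at all steps.

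Finally, let player $i$ of $\Gamma$ choose a sign for each switch that she hosts. A player who hosts none has a single action. Define
\[
A_{ij}(\alpha,\alpha'):=\sum_{a\text{ hosted by }i}\ \sum_{a'\text{ hosted by }j}J(a,a')\,\alpha_a\alpha'_{a'} .
\]
Then $A_{ji}=\sigma_{ij}A_{ij}^\top$. Each player's payoff is additive over her switches, so the linear map from profiles to mean signs preserves $\err$, $\cG$, and \eqref{eq:recursion}. Take any profile $z^\circ$ with mean $x^\circ$.
\end{proof}

\subsection{Failure on an open set of games}

\begin{theorem}\label{thm:fail}
If $\Gamma$ violates the parity condition, then there are action sets, a nonempty open set of games on $\Gamma$, a pure profile $s^1$, and $\epsilon_1>0$ with the following property. In each of these games, every fictitious play that starts with $s^1$ satisfies $\liminf_n\cG(z^n)\ge\epsilon_1$.
\end{theorem}

\begin{proof}
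Take the game from Proposition~\ref{prop:robust} and an integer $N\ge1/\epsilon_0$. We add an opening action $*$ for each player, whose effect on her neighbors is that of $N$ rounds of $z_i^\circ$. Formally, let $P_i:\R^{S_i\cup\{*\}}\to\R^{S_i}$ fix the old basis vectors and send $e_*$ to $Nz_i^\circ$. Define
\[
\widetilde A_{ij}:=P_i^\top A_{ij}P_j-\Lambda e_*\mathbf 1^\top-\sigma_{ij}\Lambda\mathbf 1e_*^\top .
\]
This is a game on $\Gamma$. The last term does not depend on the action of $i$, so $*$ is strictly dominated when $\Lambda$ is large. Choose $\nu\in(0,\epsilon_0/(8|E|)]$ such that $*$ remains strictly dominated when each entry changes by less than $\nu$. Our open set consists of these perturbations of $\widetilde A$ within the games on $\Gamma$, and $s^1:=(*,\ldots,*)$.

Consider a fictitious play from $s^1$ in a perturbed game. No player uses $*$ again, so
\[
\hat z_i^n:=\frac{n}{n+N-1}P_iz_i^n=\frac{Nz_i^\circ+s_i^2+\cdots+s_i^n}{n+N-1}
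\]
is a recursion \eqref{eq:recursion} in the original game. It starts at $z^\circ$ and has steps $1/(n+N)\le\epsilon_0$.

In $\widetilde A$, the payoffs of the old actions of $i$ against $z^n$ equal $\frac{n+N-1}{n}m_i(\hat z^n)$ up to a common constant. The perturbation changes each of them by at most $\nu\deg(i)$. Hence $\err(s^{n+1},\hat z^n)\le4\nu|E|\le\epsilon_0$ in the original game. By Proposition~\ref{prop:robust}, $\hat z^n$ has gap at least $\epsilon_0$ in that game, and therefore also in $\widetilde A$. Since $z^n-\hat z^n\to0$ and the perturbation changes the gap by at most $4\nu|E|\le\epsilon_0/2$, the theorem holds with $\epsilon_1:=\epsilon_0/2$.
\end{proof}

\begin{remark}
The parity condition is also necessary for Q-learning. A logit response has error at most $\tau|V|\log S$. Suppose that this quantity is at most $\epsilon_0/2$ and that $\eta\le\epsilon_0$. By Proposition~\ref{prop:robust} and \eqref{eq:gaps}, the iterates of \eqref{eq:logit} from $z^\circ$ then satisfy $G(z^n)\ge\epsilon_0/2$ for all $n$.
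\end{remark}

\section{Conclusion}

We classified the networks of zero-sum and coordination games on which fictitious play generically reaches Nash equilibrium. When all walks between ambivalent players are even, the network either has a single sign or splits into two sides, one of which supplies the momentum of a \lionk{} flow for the other. In the second case, the Fenchel--Young Lyapunov function gives convergence for all mean-based learners and a polynomial rate for Boltzmann Q-learning. A single odd walk is enough to build an oscillator that survives perturbations of the payoffs.

\paragraph{Limitations.} The classification concerns networks with unrestricted action sets. Our counterexamples use many actions, and further networks may guarantee convergence when the number of actions is small. Theorem~\ref{thm:fp} concerns empirical frequencies, and all our positive results assume that the players weight the past in the same way. Theorem~\ref{thm:logit} assumes that each player observes her expected payoff vector, and we do not claim that its exponents are optimal.

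\appendix

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $N$ be the dimension of the space of games. Fix patterns $I$ and $I'$ on opposite sides with $\dim I>\dim I'$. Consider the semialgebraic set of pairs $(A,w)$ such that $w$ is a profile supported within $I'$ that equalizes $I$ in the game $A$.

For fixed $w$, the linear map from games to the payoff vectors of the side of $I$ is onto. This is because every player has a neighbor, and distinct players on one side use distinct matrices. The fiber over $w$ is therefore a subspace of codimension $\dim I$, and the set of pairs has dimension at most $N-\dim I+\dim I'<N$.

Its projection to the space of games is thus a null set. The projection is also closed, since the set of pairs is closed and $w$ ranges over a compact set. The games that violate Assumption~\ref{as:generic} form the union of these finitely many projections.
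\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By Arzel\`a--Ascoli, weak compactness, and a diagonal argument, we may assume that on each $Q$, $z_\ell\to z$ uniformly and $s_\ell\to s$ weakly in $L^2$. As $\Delta$ is closed and convex, $s(t)\in\Delta$ almost everywhere. Passing to the limit gives $z(t')-z(t)=\int_t^{t'}(s-z)$. The function $\err$ is affine in $s$, with coefficients continuous in $z$, so $\int_Q\err(s,z)=\lim_\ell\int_Q\err(s_\ell,z_\ell)=0$. Since $\err\ge0$, we obtain \eqref{eq:br}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The curves $m_i$ and $\max m_i$ are Lipschitz. Fix a time $t$ at which both are differentiable and \eqref{eq:br} holds. The function $t'\mapsto\max m_i(t')-\ip{s_i(t)}{m_i(t')}$ is nonnegative and vanishes at $t$, so its derivative there is zero. This is the first identity. It follows that
\[
\frac{d}{dt}\cG_i=\ip{s_i-z_i}{\dot m_i}-\ip{s_i-z_i}{m_i}=\ip{\dot z_i}{\dot m_i}-\cG_i.\qedhere
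\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lasalle}]
An approximate fictitious play is a recursion \eqref{eq:recursion} with $\gamma_n=1/(n+1)$. Let $z(t)$ be its interpolation. A time window of fixed length that begins during step $N$ involves only steps $N\le n\le KN$, where $K$ depends only on the length. Over this window, the integral in Lemma~\ref{lem:limit} is at most
\[
\frac1N\sum_{n\le KN}\err(s^{n+1},z^n)+O(1/N),
\]
which tends to zero. So for any $\beta_\ell\to\infty$, a subsequence of the shifts $z(\beta_\ell+\cdot)$ converges locally uniformly to a solution on $\R$.

We claim that $H(t):=\cH(z(t))$ converges. Otherwise, by (iii), there are levels
\[
\liminf H<h'<h<\limsup H\qquad\text{with }h\notin\cH(\cN).
\]
Choose $\alpha_\ell<\beta_\ell$ tending to infinity such that $H(\alpha_\ell)=h'$, $H(\beta_\ell)=h$, and $H\le h$ on $[\alpha_\ell,\beta_\ell]$. Pass to a subsequence along which $z(\beta_\ell+\cdot)$ converges to a solution $\zeta$ and $\beta_\ell-\alpha_\ell\to T\in[0,\infty]$.

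If $T<\infty$, then $\cH(\zeta(-T))=h'<h=\cH(\zeta(0))$, contrary to (i). If $T=\infty$, then $\cH(\zeta(t))\le h=\cH(\zeta(0))$ for all $t\le0$, and (i) forces equality. By Lemma~\ref{lem:limit}, a subsequence of the shifts $\zeta(-\ell+\cdot)$ then converges to a solution on $\R$ along which $\cH\equiv h$. By (ii), $h\in\cH(\cN)$, a contradiction.

Hence $H$ converges, and $\cH$ is constant along every limit of shifts of $z$. Each limit point of $z^n$ lies on such a solution, so it belongs to $\cN$ by (ii).
\end{proof}

\end{document}
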